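\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}

\title{A One-Variable Proof of the Passivity Conditions\\
for ZIP and Exponential AC Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play stability proofs for AC microgrids rely on the passivity of the
loads. Strehle, Malan, Krebs and Hohmann (2020) gave inequalities in the voltage
amplitude under which balanced ZIP and exponential loads with nonnegative
parameters are strictly passive. Their proof computes two Jacobians and finds
the eigenvalues of their symmetric parts by computer algebra. We treat both
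models at once by differentiating one scalar function. The inequalities, with
one misprint corrected, are the trace and discriminant conditions of the
quadratic form that results. We obtain the strict dissipation inequality
whenever the actual and the equilibrium amplitude both satisfy the conditions.
The two phases are arbitrary, although the set of such voltages is not convex.
\end{abstract}

\section{Introduction}

Generation units and loads join and leave an AC microgrid during operation, so
stability should be certified one component at a time. Passivity suits this
purpose, because it survives power-preserving interconnection.
\citet{Strehle19} designed inverter controllers on this principle.
\citet{Strehle20} then admitted loads at arbitrary nodes. Their main result,
Proposition~2, gives sufficient conditions for the strict passivity of ZIP and
exponential loads. These conditions were later taken over in the framework of
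\citet{Strehle21}.

The original proof reduces passivity to monotonicity of the load current as a
function of the $dq$ voltage. For each load model, it computes the symmetric
part of the Cartesian Jacobian, obtains the eigenvalues by computer algebra, and
applies the Jacobian criterion for monotonicity
\citep[Prop.~12.3]{Rockafellar98}. Recent treatments of ZIP loads also use the
Jacobian. \citet[Prop.~3]{Yang26} derive a pointwise, differential passivity
property from it, and \citet{Ru26} integrate it along segments of a convex
voltage domain.

However, this route (i) involves lengthy expressions for each model, and (ii)
needs a convex domain. A condition on the amplitude describes a ring around the
origin, and a segment between two points of a ring may leave it. The cited
criterion therefore does not apply as stated, a point that \citet{Strehle20} do
not address.

In this paper, we rotate the $dq$ frame so that the two voltages under
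comparison differ only in their $d$-components. It remains to compare two values
of the $d$-current, which is now a function of one variable. A reflection
handles the part of the segment that could leave the ring, and one derivative
handles the rest. The conditions, the load model and the reduction to
monotonicity are due to \citet{Strehle20}, and differentiating along a segment
is the standard idea behind the Jacobian criterion. We have not found the
reflection step or the general form \eqref{eq:general} of the conditions in the
works above. No external result beyond elementary calculus is used.

In summary, our contributions are (i) a single short proof of both sets of
conditions, for balanced loads with nonnegative parameters and with a misprint
corrected (Remark~\ref{rem:statement}); and (ii) its validity on the whole ring
of voltages whose amplitudes satisfy the conditions, for every equilibrium in
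that ring.

\section{Problem Formulation}

\subsection{Preliminaries}

We consider a balanced three-phase load node in a $dq$ frame rotating at
frequency $\omega_0$. Its voltage is $v=(v_d,v_q)\T$, with amplitude $V=\|v\|$.
We keep the standing assumption of \citet{Strehle20}.

\begin{assumption}\label{ass}
All voltage amplitudes, including the nominal value $V_0$, are strictly
positive. All load parameters are nonnegative.
\end{assumption}

\subsection{Strict Passivity of a Load Node}

A node with capacitance $C>0$, load current $I(v)$ and injected current $d$
obeys
\begin{equation}\label{eq:node}
C\dot v=Jv-I(v)+d,\qquad
J=\omega_0C\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\end{equation}
and its output is $v$. Let $(v^*,d^*)$ be an equilibrium and put
$\epsilon=v-v^*$. The error system and its storage function are
\begin{equation}\label{eq:error}
C\dot\epsilon=J\epsilon-\bigl(I(v)-I(v^*)\bigr)+(d-d^*),\qquad
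H=\tfrac12C\|\epsilon\|^2 .
\end{equation}
Since $J$ is skew-symmetric,
\begin{equation}\label{eq:balance}
\dot H=\epsilon\T(d-d^*)-\psi,\qquad
\psi=(v-v^*)\T\bigl(I(v)-I(v^*)\bigr).
\end{equation}
The error system is \emph{strictly passive} on a set of voltages containing
$v^*$ if $\dot H<\epsilon\T(d-d^*)$ for all $d$ and all $v\ne v^*$ in that set.
By \eqref{eq:balance}, this means $\psi>0$.

\section{Modeling of Nonlinear Static AC Loads}

A static load is specified by its active power $P(V)$ and reactive power $Q(V)$.
The ZIP model is
\begin{equation}\label{eq:zip}
P=Y_PV^2+I_PV+P_P,\qquad Q=Y_QV^2+I_QV+P_Q,
\end{equation}
and the exponential model is
\begin{equation}\label{eq:exp}
P=P_0\,(V/V_0)^{n_P},\qquad Q=Q_0\,(V/V_0)^{n_Q}.
\end{equation}
Solving $P=v_dI_d+v_qI_q$ and $Q=v_qI_d-v_dI_q$ for $I=(I_d,I_q)\T$ gives
\begin{equation}\label{eq:current}
I(v)=\frac1{V^2}\begin{bmatrix}P(V)&Q(V)\\-Q(V)&P(V)\end{bmatrix}v .
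\end{equation}
Every rotation $R$ of the plane preserves $V$ and commutes with this matrix.
Hence $I(Rv)=R\,I(v)$.

\section{Passivity of Nonlinear Static AC Loads}

We first prove monotonicity for general $P$ and $Q$, and then insert the two
load models.

\begin{lemma}[Monotonicity on a ring]\label{lem}
Let $P$ and $Q$ be differentiable on $(0,\infty)$, and suppose that
\begin{equation}\label{eq:general}
P'>0,\qquad 4P\,(VP'-P)>(VQ'-2Q)^2
\end{equation}
for all $V$ in an interval $\cV\subset(0,\infty)$. Then \eqref{eq:current}
satisfies $(u-w)\T\bigl(I(u)-I(w)\bigr)>0$ for all $u\ne w$ with
$\|u\|,\|w\|\in\cV$.
\end{lemma}

\begin{proof}
On $\cV$, the numbers $P$ and $VP'-P$ have positive sum and positive product.
So both are positive, and by its discriminant the quadratic form
\[
F_V(x,q)=(VP'-P)\,x^2+(VQ'-2Q)\,xq+P\,q^2
\]
is positive definite.

The claim is unchanged by swapping $u$ and $w$ or by rotating both. We may thus
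assume that $\|w\|\le\|u\|$ and that $w=(a,q)\T$, $u=(b,q)\T$ with $a<b$. Then
$|a|\le b$. The claim becomes $f(a)<f(b)$ for the $d$-current
\[
f(x)=\frac{xP(V)+qQ(V)}{V^2},\qquad V=\sqrt{x^2+q^2}.
\]
Reflecting $a$ to $|a|$ leaves the amplitude unchanged, so
\begin{equation}\label{eq:reflect}
f(|a|)-f(a)=(|a|-a)\,\frac{P(\|w\|)}{\|w\|^2}.
\end{equation}
For $|a|\le x\le b$, the amplitude $V$ lies in $[\|w\|,\|u\|]\subset\cV$. Using
$dV/dx=x/V$, we get
\begin{equation}\label{eq:derivative}
f'(x)=\frac{P}{V^2}+\frac{x\,(xP'+qQ')}{V^3}-\frac{2x\,(xP+qQ)}{V^4}
=\frac{F_V(x,q)}{V^4}>0 .
\end{equation}
Hence $f(a)\le f(|a|)\le f(b)$. The first inequality is strict if $a<|a|$, and
the second if $|a|<b$. One of these cases occurs, because $a<b$.
\end{proof}

\subsection{Passivity Conditions}

\begin{proposition}[{\citealp[Prop.~2]{Strehle20}}]\label{prop}
Under Assumption~\ref{ass}, let $\cV$ be the set of amplitudes $V>0$ that
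satisfy
\begin{itemize}
\item for a ZIP load \eqref{eq:zip},
\begin{subequations}\label{eq:zipcond}
\begin{align}
Y_P+\frac{I_P}{2V}&>0,\label{eq:zipa}\\
Y_P^2V^4+Y_PI_PV^3&>\tfrac14I_Q^2V^2+(I_PP_P+I_QP_Q)V+P_P^2+P_Q^2;
\label{eq:zipb}
\end{align}
\end{subequations}
\item for an exponential load \eqref{eq:exp},
\begin{subequations}\label{eq:expcond}
\begin{align}
n_PP_0&>0,\label{eq:expa}\\
4(n_P-1)P_0^2\,(V/V_0)^{2n_P}&>(n_Q-2)^2Q_0^2\,(V/V_0)^{2n_Q}.\label{eq:expb}
\end{align}
\end{subequations}
\end{itemize}
For every equilibrium with $\|v^*\|\in\cV$, the error system \eqref{eq:error} is
strictly passive on $\{v:\|v\|\in\cV\}$.
\end{proposition}

\begin{proof}
The quantities in \eqref{eq:general} are
\[
\begin{array}{l|ccc}
 & VP' & VP'-P & VQ'-2Q\\ \hline
\text{ZIP} & 2Y_PV^2+I_PV & Y_PV^2-P_P & -(I_QV+2P_Q)\\
\text{exponential} & n_PP & (n_P-1)P & (n_Q-2)Q
\end{array}
\]
For an exponential load, \eqref{eq:general} is therefore \eqref{eq:expcond}. For
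a ZIP load, it consists of \eqref{eq:zipa} and
\begin{equation}\label{eq:factored}
(Y_PV^2+I_PV+P_P)(Y_PV^2-P_P)>\bigl(\tfrac12I_QV+P_Q\bigr)^2,
\end{equation}
which expands to \eqref{eq:zipb}.

The set $\cV$ is an interval. Indeed, for nonnegative parameters,
\eqref{eq:zipa} and \eqref{eq:expa} hold either for all $V$ or for none.
Dividing \eqref{eq:zipb} by $V^3$ makes its left side nondecreasing and its
right side nonincreasing. Dividing \eqref{eq:expb} by $(V/V_0)^{2n_Q}$ makes its
left side monotone and its right side constant.

Lemma~\ref{lem} now gives $\psi>0$ in \eqref{eq:balance} for $v\ne v^*$.
\end{proof}

\begin{remark}[The original statement]\label{rem:statement}
\citet{Strehle20} print the first term on the right of \eqref{eq:zipb} as
$\frac14I_qV^2$. This is a misprint: the last step of their proof squares an
inequality, and that step yields $\frac14I_Q^2V^2$.

They also leave the range of $V$ implicit. Proposition~\ref{prop} requires the
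conditions only at the two amplitudes $\|v\|$ and $\|v^*\|$. It thus covers
every operating region on which they hold. Since $\cV$ is open, it also gives
local strict passivity if they are checked at $\|v^*\|$ alone. Some restriction
on $v$ is unavoidable: for a ZIP load with $P_P>0$, we have $\psi\to-\infty$ as
$v\to0$ along the ray through $v^*$.
\end{remark}

\begin{remark}[Sharpness]
Suppose that one of the inequalities \eqref{eq:general} is strictly reversed at
$V=\|v^*\|$. Then $F_V$ has negative trace or negative determinant, so it is
negative at some point $(x,q)$ of norm $V$. Rotate the frame so that
$v^*=(x,q)\T$. The identity in \eqref{eq:derivative} gives $f'(x)<0$, and hence
$\psi<0$ at $v=(x+h,q)\T$ for all small $h\ne0$. So the non-strict form of the
conditions at the equilibrium is necessary for passivity with the storage
function $H$, even locally.
\end{remark}

\begin{remark}[Equal exponents]
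For $n_P=n_Q=p>1$, the current is, in complex notation, a constant multiple of
$|v|^{p-2}v$, and \eqref{eq:expb} reads $|p-2|\,Q_0<2\sqrt{p-1}\,P_0$. This
special case corresponds to the known sector inequality of \citet{Liskevich95},
used for the complex Ginzburg--Landau equation by \citet{Okazawa02}.
\end{remark}

\section{Example}

The first ZIP load simulated by \citet{Strehle20} has, in SI units, $Y_P=0.15$,
$I_P=2$, $I_Q=9$, $P_P=4500$ and $P_Q=19000$. Inequality \eqref{eq:factored}
fails at $V=373$ and holds at $V=374$, in agreement with the limit they report.
Take two voltages of amplitude $376$ whose phases differ by $20^\circ$. Their
midpoint has amplitude $376\cos10^\circ<371$, so no convex set on which the
conditions hold contains both. Proposition~\ref{prop} nevertheless applies to
this pair. In the proof of Lemma~\ref{lem} it has $b=|a|$, and
\eqref{eq:reflect} alone gives $\psi>0$.

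\section{Conclusion}

For balanced ZIP and exponential loads with nonnegative parameters, the
passivity conditions of \citet{Strehle20} state that one binary quadratic form
is positive definite. A rotation, a reflection and one derivative turn this into
strict passivity on the whole ring where the conditions hold. Lemma~\ref{lem}
applies equally to any other differentiable power characteristics that satisfy
\eqref{eq:general} on an interval of amplitudes.

\end{document}
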